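# The Price of Wormhole Resistance with Plain Hash Locks and Black-Box Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rain, Avarikioti, Kovács and Maffei proved that Lightning's routing is not collusion resilient, owing to the Wormhole attack. Fulgor avoids this attack by proving statements about the hash function in zero knowledge. We study what is achievable without such proofs.

We consider payments over $n$ channels, where each contract releases a fixed amount against at most $s$ preimages of a random oracle. Players may interact for any number of rounds with their neighbors and with a trusted helper. The helper cannot hash, and a deviating player can switch it off. Suppose that $s\le n-2$, that $Q$ points are hashed before settlement, and that the protocol resists coalitions excluding the sender. We prove that some honest intermediary can then be made to lose the entire payment with probability $\Omega\big(1/(s\binom{Q}{\le s})\big)$. The attacks are efficient when contracts have polynomially many clauses.

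For $Q\ge 6ns^3$, a cut-and-choose protocol matches this bound within a factor $O(s^2)$. For $s=n-1$, the loss can be eliminated. These statements hold up to terms negligible in the hash length.

## I. Introduction

Payment channel networks move money between distant users through a path of intermediaries. In the Lightning Network [2], every channel on the path is locked with the same hash value. An intermediary who pays its successor thereby learns exactly the secret it needs to be repaid. The shared lock also enables the Wormhole attack [3], in which colluding players pass the secret around an honest intermediary and keep its fee.

Rain et al. [1] express these two concerns as game-theoretic properties. *Weak immunity* says that honest players do not lose, and *collusion resilience* says that coalitions do not gain. They prove that Lightning violates the latter [1, Theorem VI.1]. They then model Fulgor [4], which gives each channel its own lock and proves in zero knowledge that adjacent locks fit together. These proofs use the code of the hash function, and [4] reports 17 MB of communication for ten intermediaries.

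This raises the question of how far the negative result of [1] extends. Can more interaction, several hashes per contract, or other cryptography replace Fulgor's proofs? We answer this quantitatively for contracts that pay a fixed amount against hash preimages.

### A. Related Work

*a) Game-theoretic analysis.* CheckMate [5], [6] automates the framework of [1] and confirms the Wormhole attack. Like [1], it examines a given protocol, whereas our bound ranges over a class of protocols.

*b) Impossibility results.* Malavolta et al. [3] show that two-round payment protocols without broadcast admit the Wormhole attack. Their theorem restricts the rounds. Ours restricts the locks and allows any number of rounds. Clark et al. [9] characterize the multi-party swaps achievable with standard hash time-locks, a different task. In the black-box tradition of [10], Rosulek [11] rules out zero-knowledge proofs for the range of a one-way function that do not use its code. This does not settle our question, since a routing protocol need not prove anything. We know of no earlier lower bound on the number of preimages needed against the Wormhole attack.

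*c) Other Wormhole-free protocols.* Anonymous multi-hop locks [3] use homomorphic one-way functions or specific signature schemes. Astrape [7] uses a black-box hash function but needs more flexible scripts. Blitz [8] pays by default and lets the sender revoke. All three lie outside our class.

*d) Techniques.* Aborting at a critical message is a classical argument from the study of fairness, see e.g. [12]. Contracts with several parties' hash locks appear in Herlihy's swaps [13], and we regard the protocol of Section V-A as folklore. Section V-B combines cut-and-choose on hash preimages, as in TumbleBit [14], with the random grouping and soldering of LEGO [15].

### B. Our Contributions

All results are in the model of Section III: random-oracle hashing, fixed amounts, communication between neighbors, and an optional helper that can be switched off. Collusion resilience refers to coalitions without the sender.

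- We prove that every protocol with at most $n-2$ preimages per opening must trade weak immunity against collusion resilience. Coalitions of $s+1$ players suffice for the latter (Section IV).
- We show that the threshold $n-2$ is exact, and we determine the optimal loss probability below it within a factor $O(s^2)$ when $Q\ge 6ns^3$ (Section V).
- We show that the restriction on scripts is necessary. If contracts can also test a linear condition on the preimage, one preimage per opening gives exponentially small loss (Section VI).

Proofs omitted from the main text are in the appendix.

## II. Background and Preliminaries

### A. Routing with Hash Locks

A sender $A=P_0$ pays an amount $m$ to a receiver $B=P_n$ through intermediaries $P_1,\dots,P_{n-1}$, where $n\ge2$. Each intermediary charges a fee $f>0$, and we assume $(n-1)f\le m$. Contract $i$ lets $P_i$ collect
$$a_i=m+(n-i)f\in[m,2m]$$
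from $P_{i-1}$. It is the *incoming* contract of $P_i$ and the *outgoing* contract of $P_{i-1}$. Time-outs are staggered so that a player can always react to the opening of its outgoing contract.

### B. Utilities and Security Properties

Let $o_i\in\{0,1\}$ indicate whether contract $i$ is opened. Utilities are net income:
$$u_i=a_io_i-a_{i+1}o_{i+1}\quad(1\le i<n),\qquad u_n=mo_n .$$
We study quantitative versions of two requirements from [1].

- **(P1)** An honest intermediary does not end with negative utility.
- **(P2)** No coalition excluding $A$ increases its total utility by deviating.

We omit the infinitesimal opportunity costs of [1], so (P1) corresponds to the *weaker immunity* of [5].

Coalitions containing $A$ count as attackers in (P1) but are left out of (P2). Even in the Fulgor game of [1], the players $A$, $P_{n-1}$ and $B$ jointly profit if $P_{n-1}$ pays $B$ and nobody else unlocks. Both relaxations only strengthen our lower bound.

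## III. Game-Based Modeling of Hash-Lock Routing

Let $h:\{0,1\}^\lambda\to\{0,1\}^\lambda$ be a uniformly random function, available to all players as an oracle.

**Definition III.1 (Plain Hash Lock).** A *clause* is a set of at most $s$ strings from $\{0,1\}^\lambda$, where $s\ge1$ is called the *width*. An *opening* of a clause is a list consisting of one preimage of each of its elements. A *contract* is a finite set of clauses, and an opening of any one of them opens the contract.

This covers AND, OR and threshold combinations of hash locks. The empty contract pays nothing, and the empty clause is an unconditional payment.

**Definition III.2 (Hash-Lock Routing Game).** The participants are the players and a trusted *helper* without access to $h$. All contracts are initially empty. The game has two phases.

1. *Dialogue.* In each of $r$ steps, one participant may send a private message to another, according to a fixed schedule. The two are either neighbors on the path, or a player and the helper. A message from $P_{i-1}$ to $P_i$ may add clauses to contract $i$. A message from $P_i$ to $P_{i-1}$ may remove clauses from it. Between steps, any deviating player may switch off the helper permanently.
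2. *Settlement.* For $i=n,\dots,1$, player $P_i$ may open contract $i$. If it does, $P_{i-1}$ sees the opening.

Locking, negotiation and off-chain updates can thus be interleaved freely. The helper stands for secure computation with abort [16] of anything that does not involve $h$. It can also deliver setup messages between distant players.

**Definition III.3 (Protocol).** A *protocol* gives each participant a program with a finite random tape. A player is activated at the start, on each message it receives, and when its outgoing contract is opened. It evaluates $h$ only during activations.

Each activation produces a *plan*: the messages the player will send, and the opening (if any) it will present, unless it is activated again. A planned opening must have been checked against $h$, and must open a current clause of the incoming contract that the plan does not remove. In the *honest run*, where everybody follows the protocol, all contracts are always opened.

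Any program can be put in this form by computing ahead. Evaluations made for that purpose count in the following parameters:

- $Q$ bounds the number of distinct points hashed in the dialogue of the honest run, by all players together;
- $q$ bounds the number of evaluations in one activation;
- $M$ bounds the number of clauses in a contract in the honest run.

We write $N=\binom{Q}{\le s}=\sum_{d\le s}\binom Qd$. Deviating players coordinate freely and make at most $T$ evaluations in total.

**Definition III.4 (Quantitative Security).** A protocol is *$\delta$-weak immune* if every honest intermediary $P_i$ has $\Pr[u_i<0]\le\delta$, whatever the other players do. It is *$\eta$-collusion resilient* ($\eta$-CR) if no set $S\subseteq\{P_1,\dots,P_n\}$ can raise its expected total utility by more than $\eta f$ by deviating.

Note that $u_i<0$ means losing at least the whole amount $m$.

**Example III.1.** Lightning has $s=Q=1$ and is $0$-weak immune, but for $n\ge3$ the Wormhole attack forces $\eta\ge1$. Fulgor without its proofs also has width $1$. There, a sender colluding with $B$ can distribute locks that do not fit together, so $\delta$ is close to $1$.

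## IV. Security Analysis of Hash-Lock Routing

Throughout this section, assume $T\ge 10\,rnM(q+s)$, which covers all attacks below. Put
$$Z=Q+(s+1)q+(s+2)^2M,\qquad \nu=3Z^2/2^\lambda .$$

**Theorem IV.1 (Trade-Off between (P1) and (P2)).** *If a protocol of width $s\le n-2$ is $\delta$-weak immune and $\eta$-CR, then*
$$(s+1)\,(N\delta+3\eta)\ \ge\ 1-\nu .$$
*This remains true if $\eta$-CR is required only for coalitions of at most $s+1$ players.*

The idea is that an intermediary cannot trust a hash value it has not computed itself. The real preimage may be a *decoy*, a random string unrelated to the rest of the protocol. A safe intermediary must be able to collect its money even when shown decoys. But it can simulate decoys on its own, so whatever it contributes to an opening, it can compute without its successor. An opening has room for at most $s$ contributors. Among $s+1$ players, one can therefore be bypassed.

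### A. The Decoy Chain

*Time $\tau$* is the moment after step $\tau$ and the activation it causes. A player is *ready* if its plan contains an opening.

In the honest run, $B$ is not ready at time $0$ and is ready at time $r$. Let $\tau^*$ be the first time it is ready. Step $\tau^*$ is then a message to $B$. Hence the states of all other players, and contracts $1,\dots,n-1$, are the same at times $\tau^*-1$ and $\tau^*$.

**Definition IV.1 (Decoy Procedure).** Give each intermediary $P_i$ its own independent uniform strings $z_1,\dots,z_s$. For a clause $Y$ of contract $i+1$, the procedure $\mathrm{Decoy}_i(Y)$ works on the current state of $P_i$ as follows.

1. Let $y_1,\dots,y_d$ be the elements of $Y$ that $P_i$ has not obtained by evaluating $h$ in the dialogue.
2. Let $\sigma$ be the permutation exchanging $y_l$ and $h(z_l)$ for each $l\le d$. Fail if these $2d$ strings are not distinct.
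3. Form a list, ordered by the elements of $Y$, that has $z_l$ for $y_l$ and the preimage known to $P_i$ for each other element.
4. Run a copy of $P_i$'s settlement activation on this list, with oracle $\sigma\circ h$. If the copy presents an opening $W$ for a clause $Y'$, return $(Y',W)$. Otherwise fail.

Player $P_i$ can run this procedure alone. Now fix $k$ with $\max(1,n-s-1)\le k\le n-1$.

**Definition IV.2 (Decoy Chain).** Run the protocol honestly until time $\tau^*$. Let $Y_n$ and $W_n$ be the clause and opening in $B$'s plan, and put $Y_{n+1}=\emptyset$. For $i=n-1,\dots,k$, compute $(Y_i,W_i)=\mathrm{Decoy}_i(Y_{i+1})$, stopping at the first failure.

The chain is *clean* if none of the following happens in this experiment:

- (a) two distinct evaluated points have the same value under $h$;
- (b) some $z_l$ has already been evaluated when it is first used;
- (c) a point first evaluated after time $\tau^*$ has a value occurring in one of the contracts $k,\dots,n$.

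**Lemma IV.2 (Contributions Are Genuine).** *The chain is clean with probability at least $1-\nu$. In a clean chain, each list $W_i$ obtained contains an $h$-preimage of every element of $Y_i\setminus Y_{i+1}$.*

The next lemma turns a failure of the simulation into a real attack.

**Lemma IV.3 (Planting Decoys – (P1)).** *In a $\delta$-weak immune protocol, for each $i$, the probability that the chain is clean and fails at $\mathrm{Decoy}_i$ is at most $N\delta$.*

### B. Bypassing a Player

For $k<j\le n$, the *$j$-harvest* runs $\mathrm{Decoy}_i(Y)$ for every $i\in\{k,\dots,n-1\}\setminus\{j\}$ and every clause $Y$ of contract $i+1$. It collects all returned lists, together with $W_n$ if $j\ne n$. It *succeeds* if the collected strings include an opening of contract $k$.

The harvest needs no help from $P_j$. Let $H_j$ be the event that it succeeds at time $\tau^*$ of the honest run.

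**Lemma IV.4 (Profiting from a Harvest – (P2)).** *If the protocol is $\eta$-CR for coalitions of at most $n-k$ players, then $\Pr[H_n]\le\eta$, and $\Pr[H_j]\le3\eta$ for $k<j<n$.*

*Proof of Theorem IV.1.* Take $k=n-s-1$, and suppose the chain is clean and does not fail. For $y\in Y_k$, define its *origin* as the least $i\ge k$ with $y\notin Y_{i+1}$. Then $y\in Y_i\setminus Y_{i+1}$, so $W_i$ contains a preimage of $y$ by Lemma IV.2.

There are at most $s$ origins, so one of the $s+1$ indices $j\in\{k+1,\dots,n\}$ is not an origin. The $j$-harvest collects every $W_i$ with $i\neq j$, and hence opens $Y_k$. Lemmas IV.2–IV.4 now give
$$1\le\nu+(s+1)N\delta+(s+1)\cdot3\eta.\qquad\blacksquare$$

Fulgor's original purpose was to keep the locks on different channels unlinkable. If locks must differ, no width avoids the trade-off.

**Corollary 1 (Distinct Locks).** *Let $n\ge2$ and $s\geq 1$. Suppose that in the honest run, contracts $n-1$ and $n$ ever share a hash value with probability at most $p$. If the protocol is $\delta$-weak immune and $\eta$-CR for single players, then $N\delta+\eta\ge1-\nu-p$.*

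*Proof.* Take $k=n-1$. If the chain is clean, does not fail, and has $Y_{n-1}\cap Y_n=\emptyset$, then $H_n$ holds by Lemma IV.2. Apply Lemmas IV.2–IV.4. ∎

## V. Matching Routing Protocols

We write $\mathrm{negl}$ for any quantity bounded by $\mathrm{poly}(n,Q,T,m/f)\cdot2^{-\lambda/2}$. Both protocols below use the helper and never remove clauses. If hash values in a clause coincide, an opening keeps the first of their preimages.

### A. Zero Loss at Width $n-1$

In the *stacked protocol*, each $P_j$ with $j\ge2$ draws a uniform $x_j$ and sends $y_j=h(x_j)$ to the helper. The helper forwards the whole list to every player. The clause intended for contract $i$ is
$$C_i=\{y_j:\max(i,2)\le j\le n\}.$$

The sender adds $C_1$. An intermediary $P_i$ adds $C_{i+1}$ once it has the list and contract $i$ contains $C_i$. The receiver opens with $x_n$. When its outgoing contract is opened, $P_i$ presents the same opening, extended by $x_i$ if $i\ge2$.

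**Theorem V.1 (Security of Stacking).** *The stacked protocol has width $n-1$, is $0$-weak immune, and is $\mathrm{negl}$-CR.*

### B. Near-Optimal Loss at Smaller Widths

The *cut-and-choose protocol* has a further parameter $t\geq 1$. Each contract owns $t$ disjoint *groups* of $s$ *slots*, so there are $D=nst$ slots in total.

1. The sender draws $Q$ uniform strings $x$ and gives the pairs $(x,h(x))$ to the helper.
2. The helper fills the slots with $D$ of the submitted pairs, uniformly at random without replacement. Write $(x_e,y_e)$ for the pair in slot $e$. Each group defines the clause consisting of its values $y_e$.
3. The helper sends every player all $y_e$ and all unused pairs. It sends $B$ the strings $x_e$ of contract $n$. It sends each intermediary $P_i$ the differences $x_e\oplus x_{e'}$, for all slots $e$ of contract $i+1$ and $e'$ of contract $i$.
4. The sender adds the $t$ clauses of contract $1$. An intermediary adds its $t$ outgoing clauses once it has verified all unused pairs and its $t$ incoming clauses are present.
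5. The receiver opens with its first group that works.
6. On seeing an opening $W$, an intermediary $P_i$ goes in order through the entries $w$ of $W$ and the slots $e$ of contract $i+1$. For each pair it forms the candidates $w\oplus x_e\oplus x_{e'}$. It presents the first group of candidates that opens contract $i$.

In the honest run, every first attempt succeeds, and only the sender's $Q$ strings are hashed.

**Theorem V.2 (Security of Cut-and-Choose).** *If $Q\ge(\max(s,t)+1)D$, the protocol is $\mathrm{negl}$-CR and $\delta$-weak immune for*
$$\delta=\frac{t}{\binom Qs}+\frac{s^t}{\binom Qt}+\mathrm{negl}.$$

Together with Theorem IV.1, this determines the best loss probability.

**Corollary 2 (Optimal Honest Loss).** *Let $1\le s\le n-2$ and $Q\ge6ns^3$, with $T$ as in Section IV. Every $\delta$-weak immune, $\eta$-CR protocol with $\eta\le\frac1{12(s+1)}$ and $\nu\le\frac14$ has*
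$$\delta\ \ge\ \frac1{4(s+1)\binom Qs}.$$
*Conversely, some $\mathrm{negl}$-CR protocol attains*
$$\delta\ \le\ \frac{2s+1}{\binom Qs}+\mathrm{negl}.$$

*Proof.* Theorem IV.1 gives $\delta\ge1/(2(s+1)N)$. Since $Q\ge3s$, each term of $N$ is at least twice the preceding one, so $N\le2\binom Qs$.

For the converse, take $t=2s$ in Theorem V.2, which is allowed because $(2s+1)\cdot2ns^2\le Q$. The second term there is at most $1/\binom Qs$, since
$$\frac{s^{2s}\binom Qs}{\binom Q{2s}}\le s^{2s}\Big(\frac{\mathrm eQ}{s}\Big)^s\Big(\frac{2s}{Q}\Big)^{2s}=\Big(\frac{4\mathrm es^3}{Q}\Big)^s\le1.\qquad\blacksquare$$

**Example V.1.** Take $n=20$ and $Q=2^{13}$, and ignore negligible terms. With width $1$, the best loss probability of a collusion resilient protocol lies between $1/(4(Q+1))$ and $2/Q$. The upper bound uses $t=1$, that is, one ordinary hash lock per channel. With width $4$, it lies between $2^{-52}$ and $2^{-44}$. With width $19$, it is zero.

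## VI. Beyond Plain Hash Locks

Decoys work because a plain hash lock accepts any preimage. We now show that a small extension of the script defeats them.

Let $\lambda$ be even, and run the cut-and-choose protocol with $s=1$. After receiving the sender's pairs, the helper draws a uniform $\mathbb F_2$-linear map $L:\{0,1\}^\lambda\to\{0,1\}^{\lambda/2}$. It announces $L$ and the *tags* $Lx_e$. The clause of slot $e$ now accepts $w$ only if $h(w)=y_e$ and $Lw=Lx_e$.

**Theorem VI.1 (Security of Tagged Locks).** *If $Q\ge(t+1)nt$, the tagged protocol uses one preimage per opening, is $(2^{-t}+\mathrm{negl})$-weak immune, and is $\mathrm{negl}$-CR.*

**Remark 1 (Scope).** Theorem IV.1 also relies on the other features of the model. It does not cover contracts that pay by default [8], payouts that depend on the clause, or payments split into parts. It also needs two neighbors to be able to isolate a player, which fails if the sender can reliably reach everybody after locking. Our protocols address neither griefing nor the practicality property of [1].

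## VII. Conclusions

The Wormhole vulnerability that [1] establishes for Lightning is one end of a general trade-off. With plain hash locks, black-box hashing and communication along the path, collusion resilience costs either $n-1$ preimages per opening or a loss probability of about $1/\binom Qs$. Additional rounds and secure computation with abort do not remove this cost, whereas a linear test in the script does. It remains open to close the factor $O(s^2)$ and to treat variable payouts.

## Appendix

### A. Proofs for the Lower Bound

We say that deviating players *cut off* when they switch off the helper and send no further messages in the dialogue.

**Proof of Lemma IV.2.** Sample $h$ lazily. The experiment evaluates at most $Q+(s+1)(q+s)\le Z$ points and uses at most $s(s+1)\le Z$ decoy strings. Contracts $k,\dots,n$ contain at most $(s+2)sM\le Z$ values at time $\tau^*$. Each of (a), (b) and (c) therefore has probability at most $Z^2/2^\lambda$.

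The second claim is immediate for $i=n$. For $i<n$, consider the permutation $\sigma$ in $\mathrm{Decoy}_i$. A value that $P_i$ obtained from $h$ in the dialogue is not a $y_l$ by definition, and is not an $h(z_l)$ by (a) and (b). So $\sigma$ fixes all such values. The copy's entire view is thus consistent with $\sigma\circ h$, and $W_i$ opens $Y_i$ under that oracle.

Now let $y\in Y_i\setminus Y_{i+1}$. It is not a $y_l$, and by (b) and (c) it is not an $h(z_l)$. Hence $\sigma$ fixes $y$, and $\sigma(h(w))=y$ implies $h(w)=y$. ∎

**Proof of Lemma IV.3.** Let $F$ be the event that the chain is clean and fails at $\mathrm{Decoy}_i$. An outcome of the experiment is a uniform triple $(h,\omega,z)$. Here $z$ consists of $P_i$'s decoy strings, and $\omega$ of all random tapes and all other decoy strings.

The entries of $z$ are independent, uniform, and independent of everything preceding the call of $\mathrm{Decoy}_i$. So, without changing $\Pr[F]$, we may number $y_1,\dots,y_d$ in that call in the order in which the other players first obtained them from $h$.

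*The attack.* All players except $P_i$ cooperate. Call the real oracle $h'$.

1. They draw uniform strings $z_1,\dots,z_s$, and a set $J=\{j_1<j_2<\cdots\}$ uniformly among the $N$ subsets of $\{1,\dots,Q\}$ of size at most $s$.
2. They run their honest programs with a simulated oracle. Let $x_j$ be the $j$-th distinct point these programs hash in the dialogue. The simulated oracle returns $h'(z_l)$ at $x_{j_l}$ and agrees with $h'$ elsewhere.
3. As soon as $B$ is ready, they cut off. Using the simulated oracle, they compute the chain down to $Y_{i+1}$ and look for an opening of $Y_{i+1}$ among the strings in $W_{i+1},\dots,W_n$.
4. They order this opening as in Definition IV.1 and replace each $x_{j_l}$ by $z_l$. Player $P_{i+1}$ presents the result in settlement.

If any of these steps is impossible, they give up.

*From a failed chain to a successful attack.* Fix $(h,\omega,z)\in F$, and let $\sigma$ and $y_1,\dots,y_d$ belong to the failing call. Cleanness ensures that $\sigma$ is defined, so the failure occurs in step 4 of that call.

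Each $y\in Y_{i+1}$ lies in $Y_v\setminus Y_{v+1}$ for some $v\ge i+1$, so it has a preimage in $W_v$ by Lemma IV.2. By (a), this is its only evaluated preimage. By (c), that preimage was evaluated in the dialogue. For $y=y_l$ it was not evaluated there by $P_i$, so it is the $j_l$-th point hashed by the others, for some $j_1<\dots<j_d\le Q$.

Put $J=\{j_1,\dots,j_d\}$ and $h'=\sigma\circ h$, and consider the attack on $(h',\omega,z,J)$.

- At $x_{j_l}$, the simulated oracle returns $h'(z_l)=y_l=h(x_{j_l})$.
- At every other point evaluated before the failing call, $h'$ equals $h$, by (a) and (b). This includes all points that $P_i$ hashes in the dialogue.

By induction over the evaluations, the attack reproduces the dialogue up to $\tau^*$ and the chain down to $Y_{i+1}$. It then presents exactly the list formed in $\mathrm{Decoy}_i(Y_{i+1})$.

This list opens $Y_{i+1}$ under the real oracle $h'$. The clause is still present, since only $P_{i+1}$ can remove it. Player $P_i$ is now activated with the same state, input and oracle as the failing copy. It therefore does not open contract $i$, and $u_i=-a_{i+1}<0$.

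*Counting.* The map $(h,\omega,z)\mapsto(h',\omega,z,J)$ is injective on $F$. Indeed, running the attack on the image reveals the points $x_{j_l}$. These determine $\sigma$, which exchanges $h'(x_{j_l})$ and $h'(z_l)$, and hence determine $h=\sigma\circ h'$.

Both sample spaces are uniform, and that of the attack is $N$ times larger. Thus $\delta\ge\Pr[F]/N$. ∎

**Proof of Lemma IV.4.** We use three deviations. Each coalition has at most $n-k$ members and follows the protocol unless the stated condition arises. If the condition never arises, its gain is zero.

*Bypassing the receiver.* Before every step addressed to $B$, the coalition $\{P_k,\dots,P_{n-1}\}$ runs the $n$-harvest, using contract $n$ as it would be after that step. It knows this contract, because only a message from $P_{n-1}$ can change it in such a step. If the harvest succeeds, the coalition cuts off before the step and opens contract $k$.

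Its total utility is then $a_k-mo_n$, compared with $a_k-m$ in the honest run. So it never loses. On $H_n$, it cuts off before step $\tau^*$ at the latest. Then $B$ is not ready and is never activated again, so the gain is $m$. Hence $\Pr[H_n]\le\eta f/m\le\eta$.

*Early readiness.* Let $k<j<n$, and let $R_j$ be the event that $P_j$ is ready at time $\tau^*$. The coalition $\{P_j,\dots,P_{n-1}\}$ cuts off as soon as $P_j$ is ready, and opens contract $j$.

Again it never loses. On $R_j$, player $P_j$ is already ready at time $\tau^*-1$, so the gain is $m$. Hence $\Pr[R_j]\le\eta f/m$.

*The Wormhole.* Let $k<j<n$. The coalition $\{P_k,\dots,P_n\}\setminus\{P_j\}$ contains $B$, so it recognizes time $\tau^*$. It then runs the $j$-harvest. On success it cuts off and opens contract $k$ only.

Its total utility is then $a_k-a_jo_j$, compared with $a_k-f$ in the honest run. Both neighbors of $P_j$ are in the coalition, so $P_j$ is never activated again, and $o_j=1$ implies $R_j$. Therefore
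$$\eta f\ \ge\ f\Pr[H_j]-a_j\Pr[R_j]\ \ge\ f\Pr[H_j]-2\eta f.\qquad\blacksquare$$

### B. Proofs for the Protocols

Call a run with an honest sender *orderly* if

- (i) no honest intermediary has negative utility, and
- (ii) if contract $1$ is opened, then every honest $P_j$ with $j\geq 1$ opens contract $j$.

In particular, in an orderly run the sender pays only if an honest receiver is paid.

**Lemma A.1 (Orderly Runs).** *If, against every coalition excluding $A$, the run is orderly except with probability $\mathrm{negl}$, then the protocol is $\mathrm{negl}$-CR.*

*Proof.* We have $\sum_{i=1}^nu_i=a_1o_1$. Consider an orderly run. If $o_1=0$, then (i) leaves the coalition at most $0$. If $o_1=1$, then (ii) gives every honest $P_j$ at least its utility from the honest run, so the coalition gains nothing. In any other run, its utility is at most $2nm$. ∎

Condition (ii) is trivial for $j=1$. For an honest $P_j$ with $j\ge2$, consider the *muted run*, in which $P_j$ sends its usual messages but never prepares an opening. Whenever $P_j$ does not open in the real run, the two runs look identical to everyone else. It therefore suffices to show that contract $1$ is opened with probability $\mathrm{negl}$ in each muted run.

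Let $T'=\mathrm{poly}(n,Q,T)$ bound all evaluations in a run, including the checks made by contracts.

**Proof of Theorem V.1.** An honest $P_i$ adds only the clause $C_{i+1}$, and only when $C_i$ is present. Any opening of $C_{i+1}$, extended as prescribed, opens $C_i$. This gives $0$-weak immunity and (i).

For (ii), an honest sender's clause contains $y_j$. In the muted run, $x_j$ is used only to compute $y_j$. Opening contract $1$ thus requires evaluating $h$ at $x_j$ or finding another preimage of $y_j$. This has probability $O(T'/2^\lambda)$. Apply Lemma A.1. ∎

**Proof of Theorem V.2.** *Weak immunity.* Call a submitted pair $(x,y)$ *bad* if $h(x)\ne y$, and *good* otherwise. An honest $P_i$ adds clauses only if all bad pairs lie in slots.

Suppose that contract $i+1$ is opened through a group with a good slot $e$. The opening then contains $x_e$, unless a collision of $h$ has been found, which has probability $\mathrm{negl}$. From $x_e$, player $P_i$ recovers all strings $x_{e'}$ of contract $i$. It succeeds if some group of that contract is entirely good.

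Apart from collisions, a loss therefore requires one of the following sets of slots to be entirely bad:

- one of the $t$ groups of contract $i+1$, each of size $s$; or
- one of the $s^t$ sets that take one slot from each group of contract $i$, each of size $t$.

Fix such a set, of size $u$. Condition on $h$ and the submitted list, and let $b$ be the number of bad pairs. Their positions form a uniform $b$-subset of the $D$ slots and $Q-D$ unused places. The probability that they cover the fixed set and all lie in slots is zero unless $u\le b\le D$, and then equals
$$\gamma(b)=\binom{D-u}{b-u}\Big/\binom Qb .$$
For $u\le b<D$,
$$\frac{\gamma(b+1)}{\gamma(b)}=\frac{b+1}{b+1-u}\cdot\frac{D-b}{Q-b}\le\frac{(u+1)D}{Q}\le1 .$$
So $\gamma(b)\le\gamma(u)=1/\binom Qu$, and a union bound gives the stated $\delta$.

*Collusion resilience.* An honest sender submits no bad pairs, so (i) fails only through a collision.

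For (ii), consider the run with $P_j$ muted, and let $E$ be the set of slots of contracts $1,\dots,j$. For $e\in E$, write $x_e=\kappa\oplus d_e$, where $\kappa$ is the string in the first slot of contract $1$. Then $\kappa$ is uniform and independent of the $d_e$ and of all other submitted strings. The differences given to players other than $P_j$ do not involve $\kappa$, and the muted $P_j$ does not use the strings and differences it received privately.

Replace the values $y_e$ for $e\in E$ by independent uniform strings. The two experiments can be coupled to agree until two submitted strings coincide, or someone other than $A$ evaluates $h$ at an $x_e$ with $e\in E$. In the new experiment, $\kappa$ is independent of all points evaluated by the others. So these events have probability at most $(Q^2+T'D)/2^\lambda$.

In the new experiment, a preimage of some $y_e$ with $e\in E$ is found with probability at most $T'D/2^\lambda$. Opening contract $1$ requires such a preimage. Apply Lemma A.1. ∎

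**Proof of Theorem VI.1.** Suppose that a string $w\ne x_e$ opens the clause of slot $e$.

- If $w$ was hashed before $L$ was drawn, it must satisfy $L(w\oplus x_e)=0$. For each such string and each submitted pair, this has probability $2^{-\lambda/2}$.
- If $w$ was first hashed later, its value must equal one of the $Q$ submitted values. For each evaluation, this has probability at most $Q/2^\lambda$.

Hence, except with probability $\mathrm{negl}$, every opening of a slot $e$ is $x_e$ itself. An honest $P_i$ whose outgoing contract is opened then recovers all $t$ strings of contract $i$, and each satisfies its tag. It loses only if all $t$ of these pairs are bad while all unused pairs are good. By the bound on $\gamma$, this has probability at most $1/\binom Qt\le2^{-t}$.

For collusion resilience, repeat the preceding proof. Given the $d_e$, the tags of the slots in $E$ reveal only $L\kappa$. So $\kappa$ remains uniform on a coset of at least $2^{\lambda/2}$ strings. The probability of evaluating $h$ at a hidden $x_e$ is now at most $T'D/2^{\lambda/2}$, and the rest is unchanged. ∎
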